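\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Strong Consistency for Randomized Allocation
in Contextual Bandits with Delayed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arya and Yang showed that randomized allocation with histogram estimates
remains strongly consistent when rewards arrive late. We prove their theorem
from a single exponential moment calculation, with no concentration bound for
the number of observations. The same calculation weakens their condition on
the exploration probability $\pi_n$, replacing $\pi_n^2$ by $\pi_n$.
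\end{abstract}

\section{Introduction}

In the bandit problem of \citet{robbins}, a decision maker must learn which of
several treatments is best while continuing to administer them. When patients
come with covariates, the best treatment is a function of the covariate.
\citet{yangzhu} estimated the mean rewards nonparametrically and played the
apparently best arm, apart from a vanishing amount of random exploration. They
showed that the accumulated mean reward is almost surely asymptotic to the
optimal one, a property called strong consistency.

A patient's response may become known only after many others have been treated.
Regret under such delays was studied by \citet{dudik} and \citet{joulani},
among others. For the nonparametric problem, \citet[Theorem~2]{ay} proved strong
consistency of the histogram strategy under unbounded random delays.

Their proof has three concentration steps. It bounds from below the number of
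rewards observed in each small cube. Conditionally on the covariates and on
which rewards have arrived, it then bounds from below the share belonging to
each arm. Finally it bounds the sum of the errors. These steps use a Bernstein
inequality for dependent Bernoulli trials from \citet{qianyang} and an
inequality for randomly selected errors from \citet{yangzhu}. The sequel
\citep{ay2} keeps this scheme, and we know of no simpler earlier proof.

In this note one step replaces all three. An average of errors is at least
$\eta$ only if the sum of the terms ``error minus $\eta$'' is nonnegative.
Every round that has a chance of contributing a term shrinks the exponential
moment of that sum. The chance is at least a product of three probabilities:
the covariate falls in the cube, the arm is explored, and the reward arrives in
time. Markov's inequality then gives the required bound. Empty cubes are covered
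too, since an empty sum is nonnegative. The only limit theorems needed for the
main result are the Borel--Cantelli lemma and the strong law for i.i.d.\
variables.

The exponential device is classical. Bounding the tail of a ratio through an
exponential moment of its random denominator is the theme of \citet{delapena},
and \citet{shin} use exponential supermartingales for sample means in bandits.
For i.i.d.\ sampling, our calculation amounts to the familiar identity
$\E(1-\gamma)^N=(1-\gamma p)^n$ for a binomial count $N$. Measuring information
by the sum of the exploration probabilities appears in \citet{auer}, and
splitting the regret into estimation and exploration parts follows
\citet{yangzhu} and \citet{ay}. Our contribution is to let one exponential
moment handle the design, the allocation, the delays and the errors together.

\section{Problem setup}\label{setup}

There are $\ell\ge2$ arms, with unknown mean reward functions
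$f_1,\dots,f_\ell$ on $[0,1]^d$. In round $j$, a covariate $X_j$ with law $P_X$
is revealed. An arm $I_j$ is chosen using $X_j$, the earlier observations, and
a random number $U_j$ that is uniform on $(0,1)$. The reward is
\[
Y_j=f_{I_j}(X_j)+\epsilon_{I_j,j},\qquad \text{where } \E\,\epsilon_{i,j}=0
\text{ for all } i,j.
\]
It arrives at time $t_j=j+d_j$. The delay $d_j$ takes values in $[0,\infty]$,
and $G_j(t)=P(d_j\le t)$. The covariates $X_j$, random numbers $U_j$, delays
$d_j$ and error vectors $(\epsilon_{1,j},\dots,\epsilon_{\ell,j})$, $j\ge1$, are
mutually independent. The laws of the delays and errors may change with $j$.

Let $\F_j$ be the $\sigma$-field generated by all these variables for rounds
$1,\dots,j$. It contains everything observed by time $j$. It also contains the
values and arrival times of the rewards still pending, which lets us argue in
the order in which arms are pulled.

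Write $f^*=\max_i f_i$, and for an allocation rule $\delta$ put
\[
R_n(\delta)=\frac{\sum_{j=1}^n f_{I_j}(X_j)}{\sum_{j=1}^n f^*(X_j)}.
\]

\begin{definition}
The rule $\delta$ is strongly consistent if $R_n(\delta)\to1$ almost surely.
\end{definition}

\section{The allocation strategy}

Fix positive numbers $\pi_n\le1/(\ell-1)$ decreasing to zero. Let
$\hat f_{i,n}$ be an estimate of $f_i$ from the rewards of arm $i$ that have
arrived by time $n$. The rule $\delta_\pi$ of \citet{ay} is as follows.

\begin{enumerate}[Step 1.]
\item \textbf{Initialize.} Pull each arm once, and continue with forced pulls
until the first round $m_0$ by which every arm has returned a reward.
\item \textbf{Find the preferred arm.} In round $n+1>m_0$, let $\hat i_{n+1}$
maximize $\hat f_{i,n}(X_{n+1})$ over $i$.
\item \textbf{Randomize.} If $U_{n+1}>(\ell-1)\pi_{n+1}$, pull $\hat i_{n+1}$.
Otherwise use $U_{n+1}$ to pull one of the other arms, so that each has
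probability $\pi_{n+1}$.
\item \textbf{Update.} Add any newly arrived rewards to the estimates and return
to Step 2.
\end{enumerate}

As in that paper, the initialization is taken to end, so $m_0<\infty$ almost
surely. This is automatic when the delays are finite. Note that
$\{m_0\le m\}\in\F_m$.

\subsection{Consistency of the strategy}

The assumptions and theorems are numbered as in \citet{ay}.

\textbf{Assumption 1.} For every arm, $\|\hat f_{i,n}-f_i\|_\infty\to0$ almost
surely.

\textbf{Assumption 2.} The $f_i$ are nonnegative,
$A=\sup_{i,x}(f^*(x)-f_i(x))$ is finite, and $\E f^*(X_1)>0$.

\begin{theorem}\label{thm1}
Assumptions 1 and 2 imply that $\delta_\pi$ is strongly consistent.
\end{theorem}

\begin{proof}
Put $r_j=f^*(X_j)-f_{I_j}(X_j)\in[0,A]$ and
$\Delta_n=\max_i|\hat f_{i,n}(X_{n+1})-f_i(X_{n+1})|$. The mean reward of the
preferred arm is within $2\Delta_n$ of $f^*(X_{n+1})$. So, for fixed
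$\eta\in(0,1)$ and all $n\ge m_0$ with $(\ell-1)\pi_{n+1}\le\eta$,
\begin{equation}\label{regret}
r_{n+1}\le\min\{A,2\Delta_n\}+A\,\ind\{U_{n+1}\le\eta\}.
\end{equation}
Almost surely, the first term tends to zero by Assumption 1, and the averages
of the second tend to $A\eta$ by the strong law. Letting $\eta\to0$ along a
sequence gives $n^{-1}\sum_{j\le n}r_j\to0$ almost surely. Now
$1-R_n(\delta_\pi)$ is this average divided by $n^{-1}\sum_{j\le n}f^*(X_j)$,
which tends almost surely to $\E f^*(X_1)>0$.
\end{proof}

\section{The histogram method}

At time $n$, divide $[0,1]^d$ into $h_n^{-d}$ cubes of side $h_n$, where
$1/h_n$ is an integer. For a cube $B$, let
\[
J_{i,n}(B)=\{j\le n:\ X_j\in B,\ I_j=i,\ t_j\le n\}.
\]
On $B$, the histogram $\hat f_{i,n}$ equals the average of $Y_j$ over
$j\in J_{i,n}(B)$. Any default value may be used when this set is empty. The
rule may recompute the histograms in every round, or keep an arm's last
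histogram until that arm returns a new reward. Theorem~\ref{thm2} covers both
conventions.

\subsection{Allocation with histogram estimates}

From now on the $f_i$ are continuous and $h_n\to0$. Arya and Yang invoke these
two standing conditions within the proof of their Theorem~2. They ensure that
\[
w_n=\max_i\ \sup\{|f_i(x)-f_i(y)|:\ \|x-y\|_\infty\le h_n\}\longrightarrow0 .
\]

\textbf{Assumption 3.} $P_X$ has a density bounded below on $[0,1]^d$ by some
$\underline c>0$. (The upper bound assumed by Arya and Yang is not needed.)

\textbf{Assumption 4.} There are $v,c>0$ with
$\E|\epsilon_{i,j}|^k\le\frac{k!}{2}v^2c^{k-2}$ for all $i,j$ and all integers
$k\ge2$.

\textbf{Assumption 5.} The delay $d_j$ is independent of the other delays, the
covariates and the arm $I_j$. This is already part of the model in
Section~\ref{setup}.

\textbf{Assumption 6.} The expected number of arrived rewards,
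$q_n=\sum_{j=1}^nG_j(n-j)$, is eventually at least a positive multiple of
$n^\alpha\log^\beta n$. Here either $\alpha>0$ and $\beta\in\mathbb R$, or
$\alpha=0$ and $\beta>1$.

Exploration and delay enter our bounds through the single quantity
\[
Q_n=\sum_{j=1}^n\pi_j\,G_j(n-j),\qquad\text{which satisfies}\qquad
\pi_nq_n\le Q_n\le n .
\]

\subsection{The errors in a small cube}

Given $\eta>0$, call the pair $(i,B)$ \emph{bad at time $n$} if
\[
\Big|\sum_{j\in J_{i,n}(B)}\epsilon_{i,j}\Big|\ \ge\ \eta\,|J_{i,n}(B)| .
\]
A pair with no observations is bad, because both sides are zero.

\begin{lemma}\label{lem}
Under Assumptions 3--5, for each $\eta>0$ there is
$\gamma=\gamma(\eta,v,c)\in(0,1)$ with the following property. If
$\ell\pi_m\le1$ and $n\ge m$, then for every arm $i$ and every cube $B$ of the
partition at time $n$,
\[
P\big(m_0\le m,\ (i,B)\text{ is bad at time }n\big)
\le2\exp\big(m-\gamma\,\underline c\,h_n^dQ_n\big).
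\]
\end{lemma}

\begin{proof}
Take $\lambda=\min\{1/(2c),\ \eta/(2v^2)\}$ and $\gamma=1-e^{-\lambda\eta/2}$,
and fix a sign $s=\pm1$. Expanding the exponential and using
$\E\,\epsilon_{i,j}=0$ and Assumption 4,
\begin{equation}\label{mgf}
\E\,e^{\lambda(s\epsilon_{i,j}-\eta)}
\le e^{-\lambda\eta}\Big(1+\frac{\lambda^2v^2}{2}\sum_{k\ge0}(\lambda c)^k\Big)
\le e^{-\lambda\eta+\lambda^2v^2}\le1-\gamma .
\end{equation}
Keep $n$ fixed, let $Z_j=\ind\{X_j\in B,\ I_j=i,\ d_j\le n-j\}$, and put
\[
L_k=\exp\Big(\lambda\sum_{j=1}^kZ_j(s\epsilon_{i,j}-\eta)\Big),
\qquad 0\le k\le n .
\]
The indicator $Z_j$ is determined by $\F_{j-1}$, $X_j$, $U_j$ and $d_j$. Hence
$L_j$ is $\F_j$-measurable, and $\epsilon_{i,j}$ is independent of
$(\F_{j-1},Z_j)$. By \eqref{mgf},
\begin{equation}\label{step}
\E(L_j\mid\F_{j-1})\le L_{j-1}\big(1-\gamma\,P(Z_j=1\mid\F_{j-1})\big).
\end{equation}
In particular $\E L_m\le L_0=1$.

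Now let $m<j\le n$. On the event $\{m_0\le m\}\in\F_{j-1}$, every arm has
probability at least $\pi_j$ given $\F_{j-1}$ and $X_j$, since $\ell\pi_j\le1$.
On that event, independence therefore gives
\[
P(Z_j=1\mid\F_{j-1})\ge\underline c\,h_n^d\cdot\pi_j\cdot G_j(n-j).
\]
Applying \eqref{step} for $j=n,\dots,m+1$ and using $1-x\le e^{-x}$, we obtain
\[
\E\big(L_n\ind\{m_0\le m\}\big)
\le\exp\Big(-\sum_{j=m+1}^n\gamma\,\underline c\,h_n^d\,\pi_jG_j(n-j)\Big)
\le\exp\big(m-\gamma\,\underline c\,h_n^dQ_n\big).
\]
The last step holds because each of the $m$ omitted terms is at most one. If
$(i,B)$ is bad, then $L_n\ge1$ for at least one of the two signs. Markov's
inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm2}
Let Assumptions 2--5 hold, and suppose that
\begin{equation}\label{new}
h_n^dQ_n/\log n\to\infty .
\end{equation}
Then the histogram estimates satisfy Assumption 1, and $\delta_\pi$ is strongly
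consistent. In particular, this is so under Assumption 6 and the condition of
Arya and Yang,
\begin{equation}\label{old}
n^\alpha(\log n)^{\beta-1}h_n^d\pi_n^2\to\infty .
\end{equation}
\end{theorem}

\begin{proof}
Since $Q_n\ge\pi_n^2q_n$, Assumption 6 and \eqref{old} imply \eqref{new}. So
assume \eqref{new}, and fix $\eta>0$ and $m$ with $\ell\pi_m\le1$. For large
$n$ there are $h_n^{-d}\le Q_n\le n$ cubes, and Lemma~\ref{lem} gives
\[
P(m_0\le m,\ \text{some pair is bad at time }n)
\le2\ell n\exp\big(m-\gamma\,\underline c\,h_n^dQ_n\big)=O(n^{-2}).
\]
Apply the Borel--Cantelli lemma and let $m\to\infty$. Almost surely, no pair is
bad once $n$ is large. For such $n$, every $J_{i,n}(B)$ is nonempty and its
errors have average less than $\eta$ in absolute value, so
\[
\max_i\|\hat f_{i,n}-f_i\|_\infty\le w_n+\eta .
\]
Letting $\eta\to0$ along a sequence proves Assumption 1, and
Theorem~\ref{thm1} applies.

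This convergence did not depend on how the preferred arm is selected, so it also
holds when histograms are recomputed only on the arrival of a reward. The
estimate in use for arm $i$ is then $\hat f_{i,\tau}$, where $\tau$ is its
latest update time. Eventually each of the $h_n^{-d}\to\infty$ cubes holds a
reward of arm $i$. Thus $\tau\to\infty$, and the estimates in use satisfy
Assumption 1 as well.
\end{proof}

\subsection{Effects of the delay distributions}

The proof of the theorem of Arya and Yang is now complete. We record what the
argument gains in the two delay regimes they discuss.

\begin{enumerate}
\item \emph{Moderate delays.} Let $q_n$ be of order $n^\alpha$ with
$0<\alpha\le1$, and let $\pi_n$ and $h_n$ be of orders $n^{-a}$ and $n^{-b}$
with $a,b>0$. Condition \eqref{old} requires $2a+bd<\alpha$, while \eqref{new}
holds as soon as $a+bd<\alpha$. The earlier error bound charges variance to
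every observation in a cube, whichever arm produced it, and this costs the
second factor of $\pi_n$. In \eqref{step}, rounds spent on other arms cost
nothing.

\item \emph{Very long delays.} When $q_n$ is of order $\log^\beta n$,
Assumption 6 requires $\beta>1$. The corollary below allows every $\beta>0$,
provided $\pi_n$ and $h_n$ decrease slowly enough. It applies Lemma~\ref{lem}
only to the cube in which the next decision is made.
\end{enumerate}

\begin{corollary}
Let Assumptions 2--5 hold, and let the histograms be recomputed in every round.
If $h_n^dQ_n/\log\log n\to\infty$, then $\delta_\pi$ is strongly consistent.
\end{corollary}

\begin{proof}
Fix $\eta>0$ and $m$ with $\ell\pi_m\le1$. Let $D_n$ be the event that the cube
containing $X_{n+1}$ forms a bad pair with some arm at time $n$. Since
$X_{n+1}$ is independent of $\F_n$, Lemma~\ref{lem} gives, for large $n$,
\[
P(D_n\cap\{m_0\le m\})
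\le2\ell\exp\big(m-\gamma\,\underline c\,h_n^dQ_n\big)\le(\log n)^{-2}.
\]
Thus $\ind\{m_0\le m\}\sum_n\ind_{D_n}/n$ has finite expectation. Letting
$m\to\infty$ shows that $\sum_n\ind_{D_n}/n<\infty$ almost surely, and
Kronecker's lemma yields $N^{-1}\sum_{n\le N}\ind_{D_n}\to0$. Outside $D_n$ we
have $\Delta_n\le w_n+\eta$. As $\eta$ is arbitrary, the averages of the first
term in \eqref{regret} tend to zero almost surely. The proof of
Theorem~\ref{thm1} needs nothing more from Assumption 1.
\end{proof}

\section{Conclusion}

Strong consistency of histogram allocation with delayed rewards follows from
the one-round inequality \eqref{step}. A delay only multiplies the chance that
round $j$ contributes an observation by $G_j(n-j)$, so neither the counts in
the cubes nor the order of arrival needs separate study. We do not claim that
the resulting conditions on $h_n$ and $\pi_n$ are necessary. The argument uses
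the independence of a reward's error from its delay, and delays that depend on
the reward are outside its scope.

\end{document}
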